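# The Least Attainable Bias in Estimating the Log-MSPE of a Small Area Predictor after Model Selection

Claude

*Autonomous unpublished manuscript*

> Jiang, Lahiri and Nguyen estimate the logarithm of the mean squared prediction error (log-MSPE) from $m$ areas with bias $o(m^{-1})$. They assume that the log-MSPE has bounded fourth derivatives, and they rerun the predictor more than $m^3$ times. We show that the derivative assumption can fail after AIC or BIC selection. Without it, we construct an asymptotically efficient estimator that uses three Monte-Carlo samples and has uniform bias $m^{-7/2+o(1)}$. We prove that no estimator with variance $O(m^{-1})$ improves the exponent $7/2$. The best exponent is also found for every larger polynomial bound on the variance.
>
> *Key Words.* Bias–variance trade-off, deconvolution, Fay–Herriot model, log-MSPE, model selection, Monte-Carlo, small area estimation.

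## 1 Introduction

A small area estimate is usually reported with an estimate of its mean squared prediction error (MSPE). Since Prasad and Rao (1990), the customary requirement on the latter has been second-order unbiasedness, meaning a bias of $o(m^{-1})$ with $m$ areas. Jiang, Lahiri and Wan (2002) and Hall and Maiti (2006) met this requirement by resampling. In applications the model is often chosen from the data, which makes the predictor discontinuous. For this situation Jiang, Lahiri and Nguyen (2016; hereafter JLN) took the log-MSPE as the target and introduced a Monte-Carlo jackknife, McJack. Their main theorem states that McJack is second-order unbiased.

Later work has kept that order. The Sumca method of Jiang and Torabi (2020) gives second-order unbiased estimators of the MSPE itself, including after model selection. Lahiri and Salvati (2023) apply McJack to other uncertainty measures. Higher orders are available for smooth functionals through iterated bootstraps (Hall and Martin 1988; Koltchinskii and Zhilova 2021; Koltchinskii 2022), but they rest on derivative bounds that model selection destroys. Tian (2020) and Oliveira, Lei and Tibshirani (2021) treat discontinuous rules, with the untransformed risk as the target.

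There are also negative results. Leeb and Pötscher (2006) limit the uniform accuracy of risk estimators for shrinkage and selection rules. Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023) show that small bias can force large variance. To our knowledge, no earlier result improves on $o(m^{-1})$ for the post-selection log-MSPE, or identifies the best possible order.

This paper does both. In regular parametric models, for any predictor within $m^{-1/2+o(1)}$ of the best predictor, we obtain bias $m^{-7/2+o(1)}$ with no loss of first-order efficiency. A matching lower bound holds for the empirical best linear unbiased predictor (EBLUP) after AIC or BIC. Both bounds extend to less accurate predictors and to larger variances.

Several ingredients are borrowed. Bias removal by inverting the heat equation goes back to Kolmogorov (1950), and we use the truncated Fourier form of Zhou and Li (2019). Our correction for non-normality is a Neumann series, as in the iterated bootstrap. Reweighting a simulated sample by likelihood ratios is as in Geyer and Thompson (1992), and estimating powers by products of independent replicates is a standard Monte-Carlo device. What is new is the analysis of the logarithm of a post-selection risk, which yields the exponents and their optimality.

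Section 2 reviews McJack and explains where $7/2$ comes from. Section 3 gives the estimator and the upper bounds, and Section 4 the lower bound. Section 5 is a discussion. All proofs are in Section 6.

## 2 A brief review of McJack, and three observations

Let $\hat\theta$ predict a mixed effect $\theta$ in a model with parameter $\psi$. Write $s(\psi)={\rm E}_\psi(\hat\theta-\theta)^2$ and $b=\log s$. Let $\tilde b$ approximate $b$ from $K$ simulated data sets, and let $\hat\psi_{-j}$ be the delete-$j$ version of an M-estimator $\hat\psi$. McJack is

$$\tilde b(\hat\psi)-\frac{m-1}{m}\sum_{j=1}^m\{\tilde b(\hat\psi_{-j})-\tilde b(\hat\psi)\}.\tag{1}$$

Theorem 1 of JLN gives bias $o(m^{-1})$ for a truncated version of (1). It has three limitations.

(a) Its assumption A3 bounds the fourth derivatives of $b$ near the true parameter. After selection these can be as large as $m/\log^4m$ (Theorem 3).

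(b) Its assumption A9 is $K/m^2\to\infty$, so the predictor is recomputed $(m+1)K\gg m^3$ times.

(c) It concerns a fixed parameter and does not control the variance.

The following informal observations motivate our approach.

(I) Write $s=g(1+x)$, where $g$ is the MSPE of the best predictor. Typically $g$ is smooth and $x$ is of order about $m^{-1}$, so

$$b=\log g+x-x^2/2+x^3/3-\cdots.\tag{2}$$

However irregular the predictor, $x$ is a mixture of likelihood functions. In a standardized local parameter $h$, these resemble $e^{-|h-z|^2/2}$.

(II) The Fourier transform of $x^k$ therefore has size $m^{-k}e^{-|\omega|^2/(2k)}$. Estimating $e^{i\omega'h}$ without bias costs a standard deviation of about $e^{|\omega|^2/2}$. If we keep the frequencies $|\omega|^2\le2t\log m$, the term $x^2$ contributes bias $m^{-2-t/2}$ and standard deviation $m^{-2+t/2}$. The latter is $m^{-1/2}$ at $t=3$, where the bias is $m^{-7/2}$.

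(III) Since $x$ is much smaller than the sampling error, one simulated data set for each factor of $x^k$ is enough.

## 3 Monte-Carlo deconvolution

Let $y_1,\dots,y_m$ be independent, with positive densities indexed by $\psi$ in an open subset of $\mathbb R^r$. Let $l_j$ be the log-likelihood of $y_j$, let $L=\sum_jl_j$, and let $\mathcal I$ be the total Fisher information. Fix compact convex parameter sets $\Psi_0\subset{\rm int}\,\Psi_1$. The densities and the measurable predictor $\hat\theta$ may depend on $m$.

We write $\|\cdot\|_q$ for the $L^q$ norm under the true parameter, $\alpha$ for a multi-index, $i=\sqrt{-1}$, and $\mathcal Ff(\omega)=\int f(h)e^{-i\omega'h}dh$. The letters $c,C$ denote positive constants free of $m$. Unless stated otherwise, the following bounds are uniform in $j$ and in the true $\psi\in\Psi_1$.

*B1.* Each $l_j$ is infinitely differentiable, and $\big\|\sup_{\Psi_1}|\partial^\alpha l_j|\big\|_q=O(1)$ for all $\alpha\ne0$ and $q<\infty$. Also, $\lambda_{\min}\{\mathcal I(\psi)\}\ge cm$.

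*B2.* For each $\delta\in(0,1)$ there are a nonrandom set $S$ of at most $m^{1-\delta}$ areas and a $\Psi_0$-valued estimator $\check\psi$ based on them, such that $\|\check\psi-\psi\|_q=O(m^{-(1-\delta)/2})$ for all $q<\infty$, uniformly in $\psi\in\Psi_0$.

*B3.* For known functions $g\ge c$ and $R$, infinitely differentiable in $\psi$,

$$s(\psi)=g(\psi)+{\rm E}_\psi R(y,\psi).\tag{3}$$

For every $\alpha$, $\partial^\alpha g=O(1)$ and $\big\|\sup_{\Psi_1}|\partial^\alpha R(y,\cdot)|\big\|_2=O(1)$.

*B4.* For some $\kappa\in(0,1]$, $\ \|R(y,\psi)\|_2+m^{-1/2}\|\nabla_\psi R(y,\psi)\|_2\le m^{-\kappa+o(1)}$.

No continuity in $y$ is required. The main case uses the best predictor $\tilde\theta_\psi={\rm E}_\psi(\theta\mid y)$, with $g$ its MSPE and $R=(\hat\theta-\tilde\theta_\psi)^2$. Suppose that $g$ is as in B3, and that the supremum over $\Psi_1$ of each $\psi$-derivative of $\tilde\theta_\psi$ has a bounded fourth moment. By the Cauchy–Schwarz inequality, B3 and B4 then follow from

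$$\|\hat\theta-\tilde\theta_\psi\|_4\le m^{-\kappa/2+o(1)}.\tag{4}$$

If $s$ itself is bounded below and has bounded derivatives, one may instead take $g=s$ and $R=0$.

The estimator has tuning constants $t>0$, $\delta\in(0,1/16)$ and integers $J,K$. Put

$$H=m^\delta,\qquad\Lambda=\mathcal I(\check\psi)^{-1/2},\qquad\psi_h=\check\psi+\Lambda h.$$

Take $m$ large enough that $\psi_h\in\Psi_1$ for $|h|\le3H$. In the construction, Taylor polynomials are at zero and of degree $J$.

**Step 1: simulation.** Draw $h^*$ uniformly from the ball $|h|\le3H$, and then a data set $y^*$ under $\psi_{h^*}$. With $L^*$ its log-likelihood, let

$$Z^*=\Lambda\nabla L^*(\check\psi),\qquad\rho(h)=L^*(\psi_h)-L^*(\check\psi)-h'Z^*+|h|^2/2.$$

Let $1/w$ be the average of $\exp\{\rho(h)-|h-Z^*|^2/2\}$ over the ball. Let $P$ be the Taylor polynomial of

$$\Phi(h)=we^{\rho(h)}R(y^*,\psi_h)/g(\psi_h).$$

Let $G$ be the event that $|Z^*|\le2H$ and that $|\partial^\alpha\rho|\le m^{-|\alpha|/8}$ on the ball for $0\le|\alpha|\le J+1$. Set $F(h)=1_GP(h)e^{-|h-Z^*|^2/2}$. From $K$ independent repetitions, form

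$$Q=\sum_{k=1}^K\frac{(-1)^{k-1}}kF_1\cdots F_k.\tag{5}$$

**Step 2: inversion.** Let $L_\circ$ and $\mathcal I_\circ$ be the log-likelihood and information of the observed areas outside $S$. Put

$$\Sigma=\{\Lambda\mathcal I_\circ(\check\psi)\Lambda\}^{-1},\qquad Z=\Sigma\Lambda\nabla L_\circ(\check\psi),\qquad W(\omega)=e^{i\omega'Z+\omega'\Sigma\omega/2}.$$

With $\check\psi$ held fixed, let $\Gamma(\omega,h)=e^{-i\omega'h}{\rm E}_{\psi_h}W(\omega)$, and let $\Gamma_J$ be its Taylor polynomial. For a polynomial $p=\sum_\alpha p_\alpha(\omega)h^\alpha$, define

$$\begin{aligned}\mathcal Wp&=\sum_\alpha p_\alpha(\omega)(-i\partial_\omega)^\alpha W,\\ \mathcal Dp&=\sum_\alpha p_\alpha(\omega)(h-i\partial_\omega)^\alpha(1-\Gamma_J),\qquad U_p=\mathcal W\sum_{n=0}^J\mathcal D^np.\end{aligned}\tag{6}$$

Thus $\mathcal Dp$ is a polynomial and $U_p(\omega)$ is a statistic.

**Step 3: combination.** Let $p_g$ be the Taylor polynomial of $\log g(\psi_h)-\log g(\check\psi)$. The estimator is

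$$T=\log g(\check\psi)+{\rm Re}\,U_{p_g}(0)+\frac1{(2\pi)^r}\,{\rm Re}\int_{|\omega|^2\le2t\log m}\mathcal FQ(\omega)\,U_1(\omega)\,d\omega.\tag{7}$$

The predictor is computed only on the $K$ simulated data sets. For $a>-\kappa$, define

$$\gamma_\kappa(a)=\min_{k=2,3,\dots}\frac{k^2\kappa+a}{k-1}.\tag{8}$$

This equals $4\kappa+a$ when $a\le\kappa$.

**Theorem 1.** Assume B1–B4, and let $a>-\kappa$ and $\eta>0$. Take $K=\lceil\gamma_\kappa(a)/\kappa\rceil-1$. Then $t,\delta,J$ can be chosen so that, uniformly in $\psi\in\Psi_0$,

$${\rm E}(T)-b(\psi)=O\big(m^{-\gamma_\kappa(a)+\eta}\big),\tag{9}$$

$$\big\|T-b(\psi)-\nabla\log g(\psi)'\,\mathcal I(\psi)^{-1}\nabla L(\psi)\big\|_2=o(m^a+m^{-1/2}).\tag{10}$$

The expectations are over both the data and the simulation.

For $\kappa=1$ and $a=-1/2$ we get $K=3$ and the exponent $7/2$. In this case $T$ is asymptotically efficient: the linear term in (10) attains the information bound for $\log g$, and $b-\log g=o(m^{-1/2})$ uniformly.

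We now specialize to the Fay–Herriot model

$$y_j=\theta_j+e_j,\qquad\theta_j=x_j'\beta+\sqrt A\,\xi_j,\qquad1\le j\le m.\tag{11}$$

Here the $\xi_j\sim N(0,1)$ and $e_j\sim N(0,D_j)$ are independent, the $D_j$ are known, $\beta\in\mathbb R^p$, and $\psi=(\beta',A)'$. The matrix $X$ has rows $x_j'$.

A candidate model $M$ keeps a subset of the covariates and either includes or omits the random effects. The full model is a candidate. The selected model $\hat M$ minimizes

$$-2\hat l_M+\lambda_m|M|,\qquad0\le\lambda_m\le m^{o(1)},\tag{12}$$

where $\hat l_M$ is the maximized log-likelihood and $|M|$ is the number of parameters. Let $\hat\theta$ be the EBLUP of $\theta_1$ under $\hat M$. The variance $A$ may be estimated by ML, by REML, or by the Prasad–Rao estimator truncated at zero.

**Theorem 2.** Assume $|x_j|\le C$, $c\le D_j\le C$ and $\lambda_{\min}(X'X/m)\ge c$. Then B1–B4 hold with $\kappa=1$ and $g=AD_1/(A+D_1)$, for any $\Psi_0,\Psi_1$ in $\mathbb R^p\times(0,\infty)$. There is a single sequence of estimators, using three Monte-Carlo samples, whose bias is at most $m^{-7/2+o(1)}$ and whose remainder in (10) is $o(m^{-1/2})$, uniformly on every compact subset of $\mathbb R^p\times(0,\infty)$.

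## 4 A simple example, and a lower bound

In the setting of Theorem 2, let $D_j\equiv D$. Suppose that the last column $u$ of $X$ is orthogonal to the others, with $|u|^2=m$ and $|u_1|\ge c$. Fix $A>0$ and $\beta_1,\dots,\beta_{p-1}$, and put

$$\sigma^2=A+D,\qquad\beta_p=\sigma h/\sqrt m,\qquad Z=u'y/(\sigma\sqrt m)\sim N(h,1).$$

We regard $b$ as a function of $h$, and consider two predictors.

(i) The first is the EBLUP after (12) chooses between the models with and without $u$, both with random effects. We take $c\le\lambda_m\le C\log m$, which includes AIC and BIC. Here $\kappa=1$.

(ii) The second is the full-model EBLUP plus $m^{-\kappa/2}1_{(|Z|\le1)}$, for any $\kappa\in(0,1]$.

By the proof of Theorem 2, both satisfy (4), so Theorem 1 applies to both.

**Theorem 3.** In case (i) or (ii), let $a>-\kappa$. Let $T$ be any estimator, possibly randomized, with ${\rm var}_h(T)=O(m^{2a})$ uniformly for $|h|\le\log^2m$. Then

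$$\sup_{|h|\le\log^2m}|{\rm E}_h(T)-b(h)|\ge m^{-\gamma_\kappa(a)-o(1)}.\tag{13}$$

Moreover, in case (i), $|\partial^4b/\partial\beta_p^4|\ge cm/\log^4m$ at some point of this range.

The estimator in (13) may use the true values of all the other parameters and any amount of simulation. The last assertion shows that A3 of JLN, read as a bound uniform in $m$, fails at $\beta_p=0$. Their proof for the Fay–Herriot model invokes A3, and so does not cover this point.

## 5 Discussion

Theorems 2 and 3 determine the best bias that can be guaranteed uniformly for the EBLUP after AIC or BIC.

| Variance allowed | Least bias |
|---|---|
| $O(m^{-1})$ | $m^{-7/2+o(1)}$ |
| $O(1)$ | $m^{-4+o(1)}$ |
| $O(m^{2a})$, $a\ge-1/2$ | $m^{-\gamma_1(a)+o(1)}$ |

Some condition like B4 is unavoidable. Since $\gamma_\kappa(0)=4\kappa$, a consistent and uniformly second-order unbiased estimator exists whenever $\kappa>1/4$. For $\kappa<1/4$, predictor (ii) admits no uniformly second-order unbiased estimator of bounded variance.

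Our general theorem asks more of the model than that of JLN, namely a smooth likelihood and moments of all orders. In the Fay–Herriot model these hold automatically. As in Theorem 2 of JLN, the boundary $A=0$ is excluded.

The count of three samples refers to runs of the predictor. Formula (7) also needs derivatives and $r$-dimensional integrals determined by the model. The results are asymptotic, and we have not studied the finite-sample behavior of (7).

## 6 Proofs

Throughout, $m$ is large. A quantity is *negligible* if it is $O(m^{-n})$ for every $n$. We repeatedly use the Marcinkiewicz–Zygmund inequality: for $q\ge2$, a sum of $n$ independent centered variables with bounded $q$th moments has $L^q$ norm $O(\sqrt n)$.

### 6.1 Proof of Theorem 1

Choose $a'\in(-\kappa,a)$ with $a-a'\le\eta/2$. Set

$$\gamma'=\gamma_\kappa(a'),\quad t=\gamma'+a',\quad N=\lceil\gamma_\kappa(a)\rceil,\quad J=16N+r,\quad c_0=K(r+2)+1,$$

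and take $\delta<\min\{1/16,(a-a')/c_0\}$. Since $\gamma'>3\kappa$, we have $t>0$. Also $\gamma'\ge\gamma_\kappa(a)-\eta/2$, and

$$k\kappa+t/k\ge\gamma'\quad\text{for all integers }k\ge1,\tag{14}$$

because (14) is equivalent to $(k-1)\gamma'\le k^2\kappa+a'$.

Put $\nu=m^{-1/8}$. Then $\nu H^2\to0$ and $H^r(\nu H)^{J+1}\le m^{-N}$. Note also that bounds of the form

$$\partial^\alpha f=O(m^{-1/2}H^{3-|\alpha|})\ \ (|\alpha|\le2),\qquad\partial^\alpha f=O(m^{1-|\alpha|/2})\ \ (|\alpha|\ge3)\tag{15}$$

imply $\partial^\alpha f=o(\nu^{|\alpha|})$.

For a polynomial $p$, let $|p|_H$ be the sum of the absolute values of its coefficients, each multiplied by $H$ to the degree of its monomial. This norm is submultiplicative, and it dominates $|p|$ on $|\omega|,|h|\le H$. For polynomials in $h$ of bounded degree, rescaling gives $|p|_H\le C\sup_{|h|\le H}|p|$.

Until the last paragraph of this subsection we condition on the areas in $S$. All bounds are uniform in $\check\psi\in\Psi_0$.

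**Lemma 1.** Let $\deg p\le J$, $|h|\le H$ and $|\omega|^2\le2t\log m$. Under $\psi_h$,

$$|{\rm E}\,U_p(\omega)-e^{i\omega'h}p|\le Cm^{-N}|p|_H,\qquad\|U_p(\omega)\|_2\le Ce^{|\omega|^2/2}|p|_H,$$

and $\|U_p(0)-\mathcal Wp(0)\|_2\le C\nu H|p|_H$.

*Proof.* By B1, $\Lambda=O(m^{-1/2})$ and $\Sigma=I+O(m^{-\delta})$. For $j\notin S$, let

$$\varphi_j(u,v)={\rm E}_{\check\psi+\sqrt m\Lambda v}\exp\{iu'\Sigma\sqrt m\Lambda\nabla l_j(\check\psi)\}.$$

Write this as an integral against the dominating measure. By B1, each $(u,v)$-derivative of the integrand has uniformly bounded $L^1$ norm near zero. By the Sobolev inequality its local supremum is integrable, so we may differentiate under the integral. The same argument gives the usual information identities and shows that $\mathcal I/m$ is uniformly Lipschitz.

Since $\varphi_j(0,v)=1$, the functions $\log\varphi_j$ have uniformly bounded derivatives of every order on a fixed neighborhood of zero. By the information identities, the expansion of $m^{-1}\sum_{j\notin S}\log\varphi_j$ through degree two is $iu'v-u'\Sigma u/2$. Hence

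$$\log\Gamma(\omega,h)=m\,\Delta(\omega/\sqrt m,h/\sqrt m),$$

where $\Delta$ has bounded derivatives and vanishes at zero together with its first two derivatives. Thus $\log\Gamma$ satisfies (15) on $|\omega|,|h|\le H$, and $\partial^\alpha\Gamma=O(\nu^{|\alpha|})$ there. As $\Gamma(0,0)=1$, it follows that for each fixed $\alpha$,

$$|\partial^\alpha(1-\Gamma_J)|_H\le C\nu H,\qquad|\partial^\alpha(\Gamma-\Gamma_J)|\le C(\nu H)^{J+1}.$$

Let $q$ be a polynomial of bounded degree. The first bound gives $|\mathcal Dq|_H\le C\nu H|q|_H$. The second gives

$${\rm E}\,\mathcal Wq=e^{i\omega'h}\sum_\alpha q_\alpha(\omega)(h-i\partial_\omega)^\alpha\Gamma=e^{i\omega'h}(q-\mathcal Dq)+O(m^{-N}|q|_H).$$

For $q=\sum_{n\le J}\mathcal D^np$ we have $q-\mathcal Dq=p-\mathcal D^{J+1}p$ and $|q-p|_H\le C\nu H|p|_H$. This proves the first claim.

Expanding the score about $\psi_h$ shows that $Z/H$ has bounded moments of all orders. Now $\partial_\omega^\alpha W$ is $W$ times a polynomial of degree $|\alpha|$ in $(Z,\omega)$ with bounded coefficients, and $|W|\le Ce^{|\omega|^2/2}$. Therefore $\|\mathcal Wq\|_2\le Ce^{|\omega|^2/2}|q|_H$ for every $q$ of bounded degree. The other two claims follow. ∎

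**Lemma 2.** Let $x(h)=s(\psi_h)/g(\psi_h)-1$. Then ${\rm E}F(h)=x(h)+O(m^{-N})$ for $|h|\le H$, and $\big\|1_G|P|_H\big\|_2\le CH^{r+2}m^{-\kappa}$.

*Proof.* Suppose first that $y^*$ is drawn under a fixed $\psi_h$ with $|h|\le H$. By B1 and Markov's inequality, outside an event of negligible probability,

$$|\nabla L^*(\psi_h)|+|\nabla^2L^*(\psi_h)+\mathcal I(\psi_h)|\le\sqrt{mH},\qquad\sup_{\Psi_1}|\partial^\alpha L^*|\le Cm\quad(3\le|\alpha|\le J+1).$$

In that case, for $|z|\le3H$,

$$\nabla^2\rho(z)=\Lambda\{\nabla^2L^*(\psi_z)+\mathcal I(\check\psi)\}\Lambda=O(Hm^{-1/2}).$$

Since $\rho$ and $\nabla\rho$ vanish at zero, $\rho$ satisfies (15) up to order $J+1$. Also, $Z^*=h+\Lambda\nabla L^*(\psi_h)-\nabla\rho(h)$ has norm at most $2H$. Hence ${\rm P}_{\psi_h}(G^c)$ is negligible.

Return to the sampling in Step 1. The ratio of the density of $y^*$ under $\psi_h$ to its marginal density is $w\exp\{\rho(h)-|h-Z^*|^2/2\}$. By (3) and the Cauchy–Schwarz inequality,

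$${\rm E}\{1_G\Phi(h)e^{-|h-Z^*|^2/2}\}=\frac{{\rm E}_{\psi_h}\{1_GR(y^*,\psi_h)\}}{g(\psi_h)}=x(h)+O(m^{-N}).$$

On $G$ we have $|\rho|\le1$, and the unit ball about $Z^*$ lies in $|h|\le3H$. Hence $w\le CH^r$. Let

$$\bar R=\max_{|\alpha|\le J+1}\sup_{\Psi_1}|\partial^\alpha R(y^*,\cdot)|,$$

so that $\|\bar R\|_2=O(1)$. On $G$, the derivatives of $\Phi$ of order $J+1$ are at most $CH^r\nu^{J+1}\bar R$. Thus $\sup_{|h|\le H}|\Phi-P|\le Cm^{-N}\bar R$, which proves the first claim.

Expansion about $\psi_{h^*}$ gives

$$\sup_{|h|\le H}|R(y^*,\psi_h)|\le|R(y^*,\psi_{h^*})|+CHm^{-1/2}|\nabla R(y^*,\psi_{h^*})|+CH^2m^{-1}\bar R.$$

By B4, applied given $h^*$, the right side has $L^2$ norm $O(H^2m^{-\kappa})$. Hence $1_G\sup_{|h|\le H}|\Phi|$ has $L^2$ norm $O(H^{r+2}m^{-\kappa})$, and so does $1_G|P|_H$. ∎

*Fourier bound.* On the intersection of the events $G$ for $F_1,\dots,F_k$, their product is $P_1\cdots P_k\,e^{-k|h-\bar Z|^2/2}$ times a factor in $(0,1]$ that is free of $h$. Here $\bar Z$ is the mean of the $Z_j^*$, so $|\bar Z|\le2H$. The Fourier transform of $h^\alpha e^{-k|h-\bar Z|^2/2}$ is bounded by $C(H+|\omega|)^{|\alpha|}e^{-|\omega|^2/(2k)}$. Independence and Lemma 2 now give

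$$\|\mathcal FQ(\omega)\|_2\le CH^{c_0-1}(1+|\omega|)^{KJ}\sum_{k=1}^Km^{-k\kappa}e^{-|\omega|^2/(2k)}.\tag{16}$$

*Bias.* Suppose that the true parameter is $\psi=\psi_h$ with $|h|\le H$. Let $T_2$ be the last term of (7), and let $T_1=T-T_2$. Lemma 1 and Taylor's theorem give ${\rm E}T_1=\log g(\psi)+O(m^{-N})$.

We have $|x(h)|\le m^{-\kappa+o(1)}$ and $(K+1)\kappa\ge\gamma'$. By Lemma 2 and the independence of the $F_k$,

$${\rm E}Q(h)=\log\{1+x(h)\}+O(Hm^{-\gamma'}).$$

Next, $Q$ and $U_1$ are independent. Fourier inversion, Lemma 1, (16) and (14) yield

$$|{\rm E}T_2-{\rm E}Q(h)|\le Cm^{-N}\!\int{\rm E}|\mathcal FQ|+\int_{|\omega|^2>2t\log m}\!{\rm E}|\mathcal FQ|\le CH^{c_0}m^{-\gamma'}.$$

As $H^{c_0}\le m^{\eta/2}$, this gives (9) conditionally.

*Stochastic error.* By Minkowski's inequality, independence, Lemma 1, (16) and (14),

$$\|T_2\|_2\le CH^{c_0}\max_{k\le K}m^{t-k\kappa-t/k}\le CH^{c_0}m^{a'}=o(m^a).$$

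Also, $b-\log g=o(m^a)$ by B4.

We have $|p_g|_H=O(Hm^{-1/2})$, and the nonlinear part of $p_g$ has norm $O(H^2/m)$. The operator $\mathcal W$ at $\omega=0$ sends each coordinate of $h$ to that of $Z$. Since $\nu H^2\to0$, Lemma 1 gives, with remainders in $L^2$,

$$T_1-\log g(\psi)=\nabla\log g(\check\psi)'\Lambda(Z-h)+o(m^{-1/2}).$$

Now $\Lambda Z=\mathcal I_\circ(\check\psi)^{-1}\nabla L_\circ(\check\psi)$. Expansion about $\psi$ and B1 give

$$\nabla L_\circ(\check\psi)=\nabla L_\circ(\psi)+\mathcal I_\circ(\check\psi)\Lambda h+O(H^2).$$

Moreover, $\mathcal I_\circ(\check\psi)=\mathcal I(\psi)+o(m)$. Consequently,

$$T_1-\log g(\psi)=\nabla\log g(\psi)'\mathcal I(\psi)^{-1}\nabla L_\circ(\psi)+o(m^{-1/2}).$$

*Removing the conditioning.* By B2, $h=\Lambda^{-1}(\psi-\check\psi)$ satisfies $\|h\|_q=O(\sqrt H)$ for all $q$. So ${\rm P}(|h|>H)$ is negligible. For any value of $\check\psi$, (16) holds and $Z$ has conditional $L^q$ norms $O(\sqrt m)$. The conditional $L^2$ norm of $T$ is therefore at most a fixed power of $m$, and the event $|h|>H$ contributes negligibly to (9) and (10). Finally, $\|\nabla L(\psi)-\nabla L_\circ(\psi)\|_2=o(\sqrt m)$, so $L_\circ$ may be replaced by $L$. ∎

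### 6.2 Proof of Theorem 2

Put $v_j=A+D_j$. On $\Psi_1$, each derivative of $l_j$ is at most $C(1+y_j^2)$ in absolute value. The information is block diagonal, with blocks $\sum x_jx_j'/v_j$ and $\sum1/(2v_j^2)$. Thus B1 holds.

For B2, let $n=\lfloor m^{1-\delta}\rfloor$. For a random set $S$ of size $n$, the mean squared distance between $X_S'X_S/n$ and $X'X/m$ is $O(1/n)$. So some fixed $S$ has $\lambda_{\min}(X_S'X_S/n)\ge c/2$. On this set, the least squares estimator $\hat\beta$ and the estimator $n^{-1}\sum_{j\in S}\{(y_j-x_j'\hat\beta)^2-D_j\}$ of $A$ have $L^q$ errors $O(n^{-1/2})$. Projecting them onto $\Psi_0$ gives $\check\psi$.

The best predictor is $\tilde\theta_\psi=y_1-(D_1/v_1)(y_1-x_1'\beta)$, whose derivatives are bounded by $C(1+|y_1|)$. For B3 and B4 it therefore suffices to prove (4) with $\kappa=1$.

Let $\epsilon_j=y_j-x_j'\beta$. For $\tilde A\ge0$, put $\tilde v_j=\tilde A+D_j$ and $w_j=(1+\tilde A)/\tilde v_j$. Define

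$$V=\sup_{\tilde A}\Big|\sum_jw_jx_j\epsilon_j\Big|+\sup_{\tilde A}\Big|\sum_jw_j(\epsilon_j^2/v_j-1)\Big|+\Big|\sum_j(\epsilon_j^2-v_j)\Big|.$$

As a function of $z=1/(1+\tilde A)\in[0,1]$, the weight $w_j=\{1+z(D_j-1)\}^{-1}$ is bounded and has a bounded derivative. Bound each supremum by the value at $z=0$ plus the integral of the absolute derivative. This gives $\|V\|_q=O(\sqrt m)$ for all $q$. Fix $\eta\in(0,1/4)$ and work on the event $V\le m^{1/2+\eta}$, whose complement has negligible probability.

For $\tilde\psi=(\beta+d,\tilde A)$ we have

$$2\{L(\psi)-L(\tilde\psi)\}=S_1+S_2+S_3,\tag{17}$$

where

$$S_1=\sum_j\Big(\frac{v_j}{\tilde v_j}-1-\log\frac{v_j}{\tilde v_j}\Big),\quad S_2=\sum_j\frac{(x_j'd)^2}{\tilde v_j},\quad S_3=\sum_j\frac{(\epsilon_j^2/v_j-1)(A-\tilde A)-2\epsilon_jx_j'd}{\tilde v_j}.$$

Let $\zeta^2=(\tilde A-A)^2/(1+\tilde A)^2+|d|^2/(1+\tilde A)$. The ratios $v_j/\tilde v_j$ are bounded above, so $S_1+S_2\ge cm\zeta^2$. Also $|S_3|\le3V\zeta$. Hence (17) is at least $(S_1+S_2)/2-Cm^{2\eta}$. Furthermore, $S_1\ge cm\log(1+\tilde A)$ once $\tilde A$ exceeds a suitable constant.

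Call $\tilde\psi$ *close* if $|\tilde\psi-\psi|=O(m^{-1/2+\eta})$. The preceding bounds show that

$$L(\tilde\psi)\ge L(\psi)-C\{m^{2\eta}+\log(1+\tilde A)\}\tag{18}$$

forces $\tilde A$ to be bounded, and then $\tilde\psi$ to be close. Conversely, (17) shows that a close $\tilde\psi$ satisfies (18).

Let $(\bar\beta,\bar A)$ be the ML fit under $\hat M$, with omitted coefficients set to zero. The full model is a candidate, so $L(\bar\beta,\bar A)\ge L(\psi)-(p+1)\lambda_m/2$. Thus the ML fit is close. In particular, $\hat M$ includes the random effects.

The REML fit maximizes $L(\tilde\psi)-\frac12\log\det(\sum_jx_{\hat M,j}x_{\hat M,j}'/\tilde v_j)$ over $\hat M$. The log-determinant differs from its value at $A$ by at most $C\{1+\log(1+\tilde A)\}$. Comparison with the close point $(\bar\beta,A)$ gives (18), so the REML fit is close.

For the Prasad–Rao fit, let $\Pi$ project onto the selected columns. Both $|\Pi\epsilon|\le CV/\sqrt m$ and $|X(\beta-\bar\beta)|$ are $O(m^\eta)$. Hence

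$$|(I-\Pi)y|^2=\{|\epsilon|+O(m^\eta)\}^2=\sum_jv_j+O(m^{1/2+\eta}).$$

The estimator subtracts $\sum_jD_j+O(1)$ from this and divides by $m-O(1)$. So $(\bar\beta,\hat A)$ is close. Replacing $\bar\beta$ by the weighted least squares estimate at $\hat A$ can only increase $L$. The resulting fit satisfies (18) and is close.

In all three cases, $|\hat\theta-\tilde\theta_\psi|\le C(1+|y_1|)m^{-1/2+\eta}$ on our event. The bound $|\hat\theta|\le C|y|$ always holds, because the least squares weights have bounded ratios. Therefore $\|\hat\theta-\tilde\theta_\psi\|_4=O(m^{-1/2+\eta})$. As $\eta$ is arbitrary, (4) follows.

For the last assertion, apply Theorem 1 with $a=-1/2$, $\eta=1/n$ and $\Psi_0=\{|\beta|\le n,\ 1/n\le A\le n\}$, and call the estimator $T^{(n)}$. Choose increasing $m_n$ such that, for $m\ge m_n$, its bias on this set is at most $m^{-7/2+2/n}$ and its remainder in (10) is at most $m^{-1/2}/n$. Use $T^{(n)}$ for $m_n\le m<m_{n+1}$. ∎

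### 6.3 Proof of Theorem 3

In this subsection $H=\log^2m$, $\phi$ is the standard normal density, and $\lesssim$ denotes inequality up to a factor $C\log^Cm$. Let $s_{\rm f}$ be the MSPE of the full-model EBLUP. It does not depend on $h$, and it tends to $g>0$.

*Step 1: the form of $b$.* We show that, up to a negligible error uniform in $|h|\le H$,

$$b(h)=\log s_{\rm f}+b_0(h),\qquad b_0=\log(1+\varepsilon f),\qquad f=\phi*q_0+\phi'*q_1.\tag{19}$$

Here $\varepsilon\asymp m^{-\kappa}$, and the real functions $q_0,q_1$ are supported in $[-\log m,\log m]$ with $\int(|q_0|+|q_1|)\lesssim1$. Thus $\mathcal Ff(\omega)=e^{-\omega^2/2}M(\omega)$, where $M=\mathcal Fq_0+i\omega\mathcal Fq_1$. We also show that, for each fixed $d>0$,

$$|M(v)|\gtrsim1\quad\text{for some }v=d\sqrt{\log m}+O(1).\tag{20}$$

Put $B=D/\sigma^2$ and $\tau=\sigma u_1/\sqrt m$. Let $\hat e$ be the full-model residual vector. Let $\zeta$ be the first entry of the projection of $y-X\beta$ onto the first $p-1$ columns. Then $\hat e,\zeta,Z$ are independent, and $\hat e$ and $\zeta$ have symmetric laws free of $h$.

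Let $\hat B_1$ and $\hat B_0$ be the estimates of $B$ with and without $u$. Each has the form $D/\max\{D,{\rm RSS}/(m-O(1))\}$, where the residual sum of squares RSS is $|\hat e|^2$ and $|\hat e|^2+\sigma^2Z^2$, respectively. The two EBLUPs differ from the best predictor by

$$\Delta_1=(B-\hat B_1)\hat e_1+B\zeta+B\tau(Z-h),$$

$$\Delta_0=(B-\hat B_0)\hat e_1+B\zeta+B\tau(Z-h)-\hat B_0\tau Z.$$

In case (i), the event $\mathcal R$ that $u$ is dropped depends only on $(|\hat e|,Z)$. By symmetry, the terms linear in $\hat e_1$ or $\zeta$ have mean zero. Hence

$$s(h)-s_{\rm f}={\rm E}_h\,1_{\mathcal R}\Big[\{(B-\hat B_0)^2-(B-\hat B_1)^2\}\hat e_1^2+\tau^2\hat B_0^2Z^2-2\tau^2B\hat B_0Z(Z-h)\Big].\tag{21}$$

Restricting to the event $\big||\hat e|^2/(m\sigma^2)-1\big|\le m^{-1/3}$ changes (21) negligibly. On this event no variance estimate is truncated, and $\mathcal R$ is the event $m\log(1+\sigma^2Z^2/|\hat e|^2)\le\lambda_m$. Equivalently, $|Z|\le c_m\{1+O(m^{-1/3})\}$, where $c_m=\sqrt{\lambda_m}$. On $\mathcal R$ we then have

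$$\hat B_0,\hat B_1=B+O(m^{-1/3}),\qquad\hat B_0-\hat B_1=O(m^{-1}\log m).$$

Take the expectation over $\hat e$ with $Z=z$ fixed, and use $(z-h)\phi(z-h)=\phi'(h-z)$. This gives (19) with $\varepsilon=\tau^2B^2/s_{\rm f}$, where, up to $L^1$ errors $O(m^{-1/4})$,

$$q_0(z)=z^21_{(|z|\le c_m)},\qquad q_1(z)=-2z1_{(|z|\le c_m)}.$$

Integration by parts now yields

$$M(\omega)=4c_m\cos(c_m\omega)+\int_{-c_m}^{c_m}(z^2-2)\cos(\omega z)\,dz+O\{m^{-1/4}(1+|\omega|)\}.$$

At nonzero multiples of $\pi/c_m$, the main terms have total absolute value $4c_m(1+\omega^{-2})$. Since $c_m$ is bounded below, (20) follows.

We can now prove the last assertion of the theorem. The value $f(0)=-\int_{-c_m}^{c_m}z^2\phi(z)dz+o(1)$ is bounded away from zero, while $f(h)$ is negligible for $h\ge2\log m$. So the fourth forward difference of $b$ at $0$, with step $2\log m$, is at least $c/m$ in absolute value. The corresponding step in $\beta_p$ is $2\sigma\log m/\sqrt m$, and the mean value theorem gives the assertion.

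In case (ii), expanding $\{\Delta_1+m^{-\kappa/2}1_{(|Z|\le1)}\}^2$ gives (19) with

$$\varepsilon=m^{-\kappa}/s_{\rm f},\qquad q_0=1_{[-1,1]},\qquad q_1=2B\tau m^{\kappa/2}q_0.$$

Here $|M(\omega)|\ge2|\sin\omega|/|\omega|$, so (20) holds again.

*Step 2: the powers of $f$.* The function $f$ is entire. For real $h,v$,

$$|f(h-iv)|\lesssim(1+|v|)\,e^{v^2/2}\exp\{-(|h|-\log m)_+^2/4\}.\tag{22}$$

Fix $k\ge1$. By a shift of contour, the Fourier transform of $h\mapsto f(h-iv)^k$ is $e^{\omega v}\mathcal F(f^k)(\omega)$. Taking $v=\omega/k$ gives

$$M_k(\omega):=e^{\omega^2/(2k)}|\mathcal F(f^k)(\omega)|\lesssim(1+|\omega|)^k.\tag{23}$$

We claim that this bound is nearly attained: for each fixed $t>0$,

$$M_k(\omega)\gtrsim1\quad\text{for some }\omega\text{ with }\omega^2/2=\{t+o(1)\}\log m.\tag{24}$$

Take $v$ from (20) with $d=\sqrt{2t}/k$. Then

$$\int|f(h-iv)|\,dh\ge e^{v^2}|\mathcal Ff(v)|\gtrsim e^{v^2/2}.$$

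By (22), the range $|h|>2\log m$ contributes negligibly. Hence $\sup_h|f(h-iv)|\gtrsim e^{v^2/2}$. Fourier inversion of the $k$th power gives

$$e^{kv^2/2}\lesssim\int e^{\omega v}|\mathcal F(f^k)(\omega)|\,d\omega=e^{kv^2/2}\int M_k(\omega)e^{-(\omega-kv)^2/(2k)}d\omega.$$

By (23), the part of the last integral with $|\omega-kv|>\log^{1/4}m$ is $\lesssim e^{-\sqrt{\log m}/(4k)}$. This is smaller than any negative power of $\log m$. So $M_k\gtrsim1$ somewhere in the remaining interval, which proves (24).

*Step 3: a large Fourier coefficient of $b_0$.* Let $\mu(t)=\min_{k\ge1}(k\kappa+t/k)$. Fix $t>0$ not of the form $\kappa k(k+1)$, so that the minimizer $k_*$ is unique. Take $\omega$ from (24) for $k_*$, and fix $n$ with $n\kappa>\mu(t)$.

By (22), $b_0$ differs from $\sum_{k\le n}(-1)^{k-1}\varepsilon^kf^k/k$ by a function of $L^1$ norm $\lesssim\varepsilon^{n+1}$. By (23), the transform of the $k$th term at $\omega$ is at most $m^{-k\kappa-t/k+o(1)}$. By (24), the term $k_*$ attains this order, so it dominates all the others. Therefore

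$$|\mathcal Fb_0(\omega)|\ge m^{-\mu(t)-o(1)}.\tag{25}$$

*Step 4: an upper bound from the estimator.* Let $\mathcal B$ be the supremum in (13). We may assume $\mathcal B\le m^a$, since otherwise (13) is immediate. As $|b_0|\lesssim m^{-\kappa}$ and $a>-\kappa$, we then have $\|T-\log s_{\rm f}\|_2=O(m^a)$ uniformly for $|h|\le H$.

The statistic $Z$ is sufficient for $h$. Define

$$\vartheta(z)={\rm E}(T-\log s_{\rm f}\mid Z=z)\,1_{(|z|\le H)}.$$

For $|z|\le H$ we have $\int_{-H}^H\phi(z-h)dh\ge1/3$. Hence

$$\int|\vartheta|\le3\int_{-H}^H{\rm E}_h|T-\log s_{\rm f}|\,dh\lesssim m^a.$$

For $|h|\le3H/4$, the probability ${\rm P}_h(|Z|>H)$ is negligible. By the Cauchy–Schwarz inequality and (19), $|\phi*\vartheta-b_0|\le\mathcal B$ on this range, up to a negligible error.

Let $\chi$ be the convolution of $1_{[-H/2,H/2]}$ with the $N(0,\log m)$ density. Then $0\le\chi\le1$ and $\int\chi=H$. The three quantities

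$$\sup_{|h|\le H/4}(1-\chi),\qquad\int_{|h|>H/4}|b_0|,\qquad\int_{|h|>3H/4}\chi$$

are negligible. Up to a negligible error, therefore,

$$|\mathcal Fb_0(\omega)|\le H\mathcal B+\int|\vartheta(z)|\,\Big|\int\chi(h)\phi(z-h)e^{-i\omega h}dh\Big|\,dz.$$

Write $\chi$ as an integral of normal densities and complete the square in $h$. This bounds the inner integral in absolute value by

$$\exp\Big\{-\frac{\omega^2\log m}{2(1+\log m)}\Big\}=m^{-t+o(1)}.$$

Together with (25), we obtain

$$m^{-\mu(t)-o(1)}\le H\mathcal B+m^{a-t+o(1)}.\tag{26}$$

*Step 5: the choice of $t$.* Let $\gamma=\gamma_\kappa(a)$ and $t_0=\gamma+a$. If $k_0\ge2$ attains the minimum in (8), then $k_0\kappa+t_0/k_0=\gamma$. For $t>t_0$ it follows that

$$\mu(t)\le\gamma+(t-t_0)/2<t-a.$$

So the last term of (26) is of smaller order than the left side, and $\mathcal B\ge m^{-\gamma-(t-t_0)/2-o(1)}$. Letting $t$ decrease to $t_0$ through the values allowed in Step 3 proves (13). ∎
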